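\documentclass{amsproc}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\ch}{\overline{\mathfrak a_+}}

\begin{document}

\title[Frozen Heckman-Opdam convolutions]{Szeg\H o composition theorems for frozen Heckman-Opdam convolutions of classical type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized Heckman-Opdam polynomials with multiplicity $\kappa k$ converge, as $\kappa\to\infty$, to exponential polynomials $E_\lambda$. We ask whether, for any $x,y$ in the closed Weyl chamber, there is a point $z$ of this chamber with $E_\lambda(z)=E_\lambda(x)E_\lambda(y)$ for all $\lambda$. In type $A$ this is Szeg\H o's composition theorem. We prove it in types $C_N$ and $D_N$ for all positive multiplicities, and in types $B_N$ and $BC_N$ when the ratio $k_1/k_3$ of the multiplicities of $e_i$ and $e_i\pm e_j$ is an integer or at least $N$. This covers all classical root systems with constant multiplicity. In type $BC_N$ the result is a composition theorem for Jacobi expansions with zeros in $[1,\infty[$. The compact analogue in type $BC_N$ can hold only if $k_1/k_3$ lies in the Wallach set, and this condition is sufficient when the roots $2e_i$ and $e_i\pm e_j$ have equal multiplicities.
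\end{abstract}

\maketitle

\section{Introduction}

A classical theorem of Szeg\H o \cite{Sz1} concerns two monic polynomials of degree $N$ with positive zeros. If their normalized coefficients $e_n/\binom Nn$ are multiplied, the resulting polynomial again has positive zeros. This polynomial is the expected characteristic polynomial of a product of randomly rotated positive definite matrices \cite{MSS}, and it describes the zero temperature limit of the $\beta$-analogues of such products \cite{GM}. Both facts reflect that the elementary symmetric polynomials $e_n$ are Jack polynomials for every value of the Jack parameter. R\"osler and Voit \cite{RV} exhibited such parameter-free eigenfunctions for the non-compact Heckman-Opdam Laplacians of type $BC_N$, and used them to construct martingales which survive in the freezing limit.

In this paper we show that Szeg\H o's theorem itself extends to this setting. Let $R$ be a root system with multiplicity $k$. For a dominant weight $\lambda$, put
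$$E_\lambda(x):=\lim_{\kappa\to\infty}F(\lambda+\kappa\rho(k),\kappa k;x),$$
where $F$ is the Heckman-Opdam hypergeometric function. We say that $(R,k)$ has the \emph{composition property} if for all $x,y$ in the closed Weyl chamber $\ch$ there is $z\in\ch$ with
\begin{equation}\label{comp}
E_\lambda(x)E_\lambda(y)=E_\lambda(z)\qquad\text{for all dominant weights }\lambda.
\end{equation}
This is a positive product formula at $\kappa=\infty$. The equations \eqref{comp} always have a complex solution, and the problem is whether it is real. For finite multiplicities, positive product formulas are available on symmetric spaces and for special families such as those in \cite{R}. These keep the multiplicity of the roots $e_i\pm e_j$ fixed and do not reach the freezing limit.

Let $k_1,k_2,k_3$ be the multiplicities of $e_i$, $2e_i$, $e_i\pm e_j$. Our results are the following.
\begin{enumerate}
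\item The composition property holds in types $C_N$ and $D_N$ for all positive multiplicities. It holds in types $B_N$ and $BC_N$ if $k_1/k_3$ is an integer or at least $N$ (Theorems \ref{thmBC} and \ref{thmD}). In particular, it holds for every classical root system with constant multiplicity.
\item For the same parameters, a diagonal operator on Jacobi expansions of degree $N$ preserves the property of having all zeros in $[1,\infty[$ as soon as it does so for $(y-1)^N$ (Corollary \ref{cormult}). Expected characteristic polynomials of products in the classical non-compact symmetric spaces of types $B$, $C$, $BC$ have only real zeros (Corollary \ref{corsym}).
\item In the compact case of type $BC_N$, the analogous property forces $k_1/k_3$ into the Wallach set $\{0,1,\ldots,N-1\}\cup[N-1,\infty[$. For $k_2=k_3$ this condition is also sufficient (Theorem \ref{thmcpt}).
\end{enumerate}
The exceptional root systems, and the remaining values of $k_1/k_3$ in the non-compact case, are left open.

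The closest earlier work concerns the rectangular additive convolution, which is the flat limit of the $BC_N$ case. Gribinski and Marcus \cite{GrM} proved that it preserves non-negative zeros for integer parameters. Perales \cite{P} recently settled the conjecture that this holds for all real parameters $\alpha>-1$. His theorem is a scaling limit of our case $C_N$, and one of his arguments enters our Lemma \ref{vertex}. As an algebraic operation, our $BC_N$ convolution belongs to the framework of Mart\'inez-Finkelshtein, Morales, Perales and Wolfs \cite{MMPW}, where the Jacobi operator is one of the examples. As stressed there, the algebraic structure does not control the zeros. We know of no earlier proof of (1) outside type $A$, apart from the Chebyshev cases, which reduce to Szeg\H o's theorem.

The method is as follows. We write the $BC_N$ convolution as a linear functional applied to a polynomial in two auxiliary variables. This polynomial is a composition of \emph{three} polynomials: the two given ones, and a Jacobi polynomial which encodes $k_1/k_3$. Two applications of Szeg\H o's theorem show that it is stable. The functional preserves stability up to a certain total degree, and the condition on $k_1/k_3$ keeps us within this degree. In type $D_N$ the half-spin weights contribute an additional term, which we control by reduction to a Chebyshev polynomial.

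Section 2 introduces the functions $E_\lambda$ for arbitrary root systems, and Section 3 computes the convolution of type $BC_N$. Section 4 contains the results on stable polynomials. The non-compact cases of types $BC_N$ and $D_N$ are treated in Sections 5 and 6, and the compact case in Section 7.

\section{Heckman-Opdam theory in the freezing limit}

For the background we refer to \cite{HS}. Let $R$ be a crystallographic, possibly non-reduced root system spanning a Euclidean space $\mathfrak a$ of dimension $N$. It has Weyl group $W$, dominant weights $P_+$ and fundamental weights $\omega_1,\ldots,\omega_N$. Let $k\ge0$ be a multiplicity with $k_\alpha+k_{2\alpha}>0$ for all indivisible roots $\alpha$. Then $\rho=\frac12\sum_{\alpha\in R_+}k_\alpha\alpha$ is strictly dominant. The $W$-invariant Heckman-Opdam Laplacian with multiplicity $\kappa k$ is $\Delta+\kappa H$, where
$$H=\sum_{\alpha\in R_+}k_\alpha\coth\Bigl(\frac{\langle\alpha,x\rangle}2\Bigr)\partial_\alpha .$$
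Put $m_\lambda=\sum_{\mu\in W\lambda}e^\mu$, and let $\mathcal T_\lambda$ be the span of the $m_\mu$ with $\mu\le\lambda$ in dominance order. The normalized Heckman-Opdam polynomial $R^\kappa_\lambda=F(\lambda+\kappa\rho,\kappa k;\,.\,)$ is the eigenfunction of $\Delta+\kappa H$ in $\mathcal T_\lambda$ with highest term a multiple of $m_\lambda$ and with value $1$ at $0$.

\begin{lemma}\label{frozen}
The limits $E_\lambda=\lim_{\kappa\to\infty}R_\lambda^\kappa$ exist in $\mathcal T_\lambda$. They are characterized there by $HE_\lambda=2\langle\lambda,\rho\rangle E_\lambda$ and $E_\lambda(0)=1$. They are positive on $\mathfrak a$ and satisfy $E_\lambda E_\mu=E_{\lambda+\mu}$. The map $E=(E_{\omega_1},\ldots,E_{\omega_N})$ is a homeomorphism of $\ch$ onto a closed subset of $\mathbb R^N$.
\end{lemma}

\begin{proof}
If $n=\langle\mu,\alpha^\vee\rangle>0$, then
$$\coth(\alpha/2)\,\partial_\alpha(e^\mu+e^{\mu-n\alpha})=\langle\mu,\alpha\rangle\bigl(e^\mu+2e^{\mu-\alpha}+\ldots+2e^{\mu-(n-1)\alpha}+e^{\mu-n\alpha}\bigr).$$
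Hence $Hm_\lambda-2\langle\lambda,\rho\rangle m_\lambda$ is a non-negative combination of the $m_\mu$ with $\mu<\lambda$. For these $\mu$ we have $\langle\mu,\rho\rangle<\langle\lambda,\rho\rangle$. So $2\langle\lambda,\rho\rangle$ is a simple eigenvalue of $H$ on $\mathcal T_\lambda$, and its eigenfunction with highest term $m_\lambda$ has non-negative coefficients. The corresponding eigenfunction of $H+\Delta/\kappa$ converges to it. Multiplicativity holds because $H$ is a derivation.

By triangularity, the $E_{\omega_i}$ generate the algebra of invariant exponential polynomials, which separates the points of $\ch$. Finally, $E$ is proper because $E_\lambda\ge c_\lambda e^{\lambda}$ with $c_\lambda>0$.
\end{proof}

Thus the point $z$ in \eqref{comp} is unique if it exists, and it suffices to check \eqref{comp} for the fundamental weights. The functions $E_\lambda$ do not change when $k$ is multiplied by a positive constant. Polynomial eigenfunctions of $H$ were studied earlier by Loris and Sasaki \cite{LoS}. The next lemma explains the relation with product formulas.

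\begin{lemma}
Let $x,y\in\ch$. Suppose that, along a sequence $\kappa\to\infty$, there are probability measures $\mu_\kappa$ on $\ch$ with $R_\lambda^\kappa(x)R_\lambda^\kappa(y)=\int R_\lambda^\kappa\,d\mu_\kappa$ for all $\lambda\in P_+$. Then \eqref{comp} has a solution $z\in\ch$, and $\mu_\kappa\to\delta_z$ weakly.
\end{lemma}

\begin{proof}
Expand $E_\lambda$ in the $R^\kappa_\mu$ with $\mu\le\lambda$. The coefficients tend to $\delta_{\lambda\mu}$, so $\int E_\lambda\,d\mu_\kappa\to E_\lambda(x)E_\lambda(y)$. Taking $\lambda=\omega_i$ and $\lambda=2\omega_i$ gives
$$\int\bigl(E_{\omega_i}-E_{\omega_i}(x)E_{\omega_i}(y)\bigr)^2d\mu_\kappa\to0.$$
The last assertion of Lemma \ref{frozen} completes the proof.
\end{proof}

\begin{example}
For $A_{N-1}$ we have $E_{\omega_n}(x)=e_n(e^{x_1},\ldots,e^{x_N})/\binom Nn$. The composition property is Szeg\H o's theorem.
\end{example}

\section{The convolution of type $BC_N$}

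From now on $N\ge2$. We write $\ff am=a(a-1)\cdots(a-m+1)$, and $\bar e_m=e_m/\binom nm$ for $n$ variables. Let $R=BC_N$ with $k_1,k_2\ge0$, $k_1+k_2>0$ and $k_3=1$. The cases $k_2=0$ and $k_1=0$ give $B_N$ and $C_N$. For $B_N$ the spin weight imposes no further condition in \eqref{comp}, since $E_\lambda=\sqrt{E_{2\lambda}}$. We put
$$p=N-1+k_2,\qquad q=p+k_1,\qquad \nu=p+q+1,\qquad r_n=n(\nu-n).$$
Thus $q\ge p\ge N-1$, $q>N-1$, and $r_0<r_1<\ldots<r_N$.

In the coordinates $\xi_j=\sinh^2(x_j/2)$ we have
$$H\xi_j=k_1(1+\xi_j)+k_2(1+2\xi_j)+\sum_{l\ne j}\frac{2\xi_j(1+\xi_j)}{\xi_j-\xi_l}.$$
Summing over pairs $j<l$ gives, for $e_i=e_i(\xi)$,
\begin{equation}\label{He}
He_i=r_ie_i+(N-i+1)(q-i+1)\,e_{i-1}.
\end{equation}
The functions $e_0,\ldots,e_n$ span $\mathcal T_{\omega_n}$, where $\omega_n=(1,\ldots,1,0,\ldots,0)$ has $n$ ones. Hence $E_n:=E_{\omega_n}$ is given by
\begin{equation}\label{En}
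E_n=\sum_{i=0}^n\frac{\phi_i(n)}{\ff Ni\,\ff qi}\,e_i,\qquad \phi_i(n)=\prod_{l<i}(r_n-r_l).
\end{equation}
These are the simultaneous eigenfunctions from Section 5 of \cite{RV}.

For a polynomial $f(s)=\sum_i(-1)^ie_i(f)s^{N-i}$ of degree at most $N$, define $E_n(f)$ by \eqref{En}. The $E_n$ then form a basis of linear functionals. We define the \emph{convolution} $f*g$ by
$$E_n(f*g)=E_n(f)E_n(g)\qquad(n=0,\ldots,N).$$
Its unit is $s^N$. The composition property says precisely that $*$ preserves the class of monic polynomials of degree $N$ with all zeros in $[0,\infty[$.

\begin{lemma}\label{jacobi}
Let $P_m(s)=P_m^{(q-N,p-N)}(1+2s)$ be the Jacobi polynomials, and write $s^N=\sum_mc_mP_m$. Then all $c_m$ are nonzero, and
$$\Bigl(\sum_{m=0}^Na_mP_m\Bigr)*\Bigl(\sum_{m=0}^Nb_mP_m\Bigr)=\sum_{m=0}^N\frac{a_mb_m}{c_m}P_m .$$
\end{lemma}

\begin{proof}
The Jacobi operator
$$D=s(1+s)\partial_s^2+\bigl((q-N+1)(1+s)+(p-N+1)s\bigr)\partial_s$$
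satisfies $(r_N-D)P_m=r_{N-m}P_m$ and
$$(r_N-D)s^{N-i}=r_is^{N-i}-(N-i)(q-i)s^{N-i-1}.$$
Comparison with \eqref{He} shows that
\begin{equation}\label{ED}
E_n\bigl((r_N-D)f\bigr)=r_nE_n(f).
\end{equation}
So $E_n(P_m)=0$ unless $n=N-m$. Since $E_n(s^N)=1$, we get $c_mE_{N-m}(P_m)=1$.
\end{proof}

We now derive the representation on which the proofs rest. For real $M$, define a linear map from polynomials in $u,v$ to polynomials in $t$ by
$$T_M(u^iv^j)=\frac{\ff M{i+j}}{\ff Mi\,\ff Mj}\;t^{i+j},$$
where the fraction is $1$ if $ij=0$. We use it only when the remaining denominators are positive. Put $\Lambda_MG=(T_MG)(1)$.

Let $\theta_1,\ldots,\theta_N\in\mathbb C$ be determined, up to order, by
\begin{equation}\label{theta}
\bar e_m(\theta)=\ff{(p+1)}m/\ff{(q+1)}m\qquad(m=0,\ldots,N).
\end{equation}
For monic $f,g$ with zeros $\xi_l$ and $\eta_l$, put
\begin{equation}\label{G}
G_s(u,v)=\mathbb E\prod_{l=1}^N\Bigl(s-u\xi_l-v\eta_{\pi(l)}-\xi_l\eta_{\pi(l)}\bigl(uv+\theta_{\sigma(l)}(u+v-uv)\bigr)\Bigr),
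\end{equation}
where $\pi$ and $\sigma$ are independent uniform permutations.

\begin{lemma}\label{rep}
We have $(f*g)(s)=\Lambda_qG_s$.
\end{lemma}

\begin{proof}
The relation $\phi_m\cdot(r_n-r_j)=\phi_{m+1}+(m-j)(\nu-m-j)\phi_m$ and induction on $j$ give
$$\phi_i\phi_j=\sum_r\frac{\ff ir\,\ff jr}{r!}\,\ff{(\nu-m)}r\,\phi_m,\qquad m=i+j-r.$$
Since $\phi_m(n)=0$ for $m>n$, it follows from \eqref{En} that
\begin{equation}\label{coeff}
e_m(f*g)=\sum_{i+j-r=m}\frac{\ff ir\,\ff jr\,\ff Nm}{r!\,\ff Ni\,\ff Nj}\cdot\frac{\ff qm\,\ff{(\nu-m)}r}{\ff qi\,\ff qj}\;e_i(f)e_j(g).
\end{equation}
The first fraction is the probability that a given $i$-subset and a uniform $j$-subset of $\{1,\ldots,N\}$ share $r$ elements. After expanding \eqref{G}, it therefore remains to show that the second fraction equals
\begin{equation}\label{second}
\sum_{l=0}^r\binom rl\bar e_l(\theta)\,\Lambda_q\bigl(u^{i-l}v^{j-l}(u+v-uv)^l\bigr).
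\end{equation}
For $a+l,\,b+l\le N$ we have
\begin{equation}\label{saal}
\Lambda_q\bigl(u^av^b(u+v-uv)^l\bigr)=\frac{\ff{(q+1)}l\,\ff q{a+b+l}}{\ff q{a+l}\,\ff q{b+l}}.
\end{equation}
This follows by induction on $l$, because
$$(q-a-l)+(q-b-l)-(q-a-b-l-1)=q+1-l.$$
Hence \eqref{second} equals
$$\frac{\ff qm}{\ff qi\,\ff qj}\sum_{l=0}^r\binom rl\ff{(p+1)}l\,\ff{(q-m)}{r-l}.$$
By Vandermonde's identity, the sum is $\ff{(\nu-m)}r$.
\end{proof}

\section{Stable polynomials}

Let $\mathbb H$ be the open upper half-plane. A polynomial is \emph{stable} if it does not vanish when all its variables lie in $\mathbb H$. The \emph{Wallach set} is
$$\mathcal W_n=\{0,1,\ldots,n-1\}\cup[n-1,\infty[.$$
We use the following known facts.

\begin{enumerate}
\item[(S1)] (Grace-Walsh-Szeg\H o, \cite[Section 3.4]{RS}.) Suppose a polynomial of formal degree $n$ has no zero in a circular region $K$ of the sphere, where a drop of the degree counts as a zero at $\infty$. Then its symmetric multi-affine polarization has no zero in $K^n$.
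\item[(S2)] (Szeg\H o, \cite[Section 3.4]{RS}.) Suppose $\bar e_m(\gamma)=\bar e_m(\alpha)\bar e_m(\beta)$ for all $m$, and all $\alpha_l$ lie in a half-plane $K$. Then every $\gamma_i$ lies in $\beta_lK$ for some $l$.
\item[(S3)] (G\aa rding \cite{Ga}.) Let $Q$ be real and homogeneous with $Q(e)\ne0$, and let $\zeta\mapsto Q(x+\zeta e)$ have only real zeros for every real $x$. Then $Q(x+iy)\ne0$ for all real $x$ and all $y$ in the component of $e$ in the real set $\{Q\neq0\}$.
\item[(S4)] (Lieb-Sokal \cite{LS}; see \cite{BB}.) If $\varphi(z)$ and $Q(z,t)$ are stable, then $\varphi(-\partial_z)Q$ is stable or zero. Substituting real values for some variables also leaves a stable polynomial stable or zero.
\item[(S5)] (Helton-Vinnikov \cite{HV}, in the form of \cite[Corollary 6.7]{BB}.) A real stable polynomial $G(u,v)$ of degree $d$ equals $\pm\det(Z+uA+vB)$ with real symmetric $d\times d$ matrices $Z,A,B$, where $A,B\ge0$.
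\item[(S6)] If $b>n-1$ and $c-b\in\mathcal W_n$, then the $n$ numbers $\theta_l$ with $\bar e_m(\theta)=\ff bm/\ff cm$ lie in $]0,1]$. If $c-b$ is an integer, at most $c-b$ of them differ from $1$. Indeed, they are the zeros of $P_n^{(c-b-n,\,b-n)}(2\theta-1)$; see Theorem 3.3.1 and formula (4.22.2) of \cite{Sz2}.
\end{enumerate}

Step 1 of the next proof is the argument for Theorem 4 in \cite{P}, with the endpoint $M=d-1$ included. Step 2 is needed for type $D_N$. It uses the identity $4xy=(x+y)^2-(x-y)^2$ in the manner of Banach's theorem on symmetric multilinear forms.

\begin{lemma}\label{vertex}
Let $d\ge2$, $M\ge d-1$ and $a_l,b_l\ge0$. Let either $c=0$, or $M=d-1$ and $c\in\mathbb R$ with $c^2\le4\prod_la_lb_l$. Then
$$Q(z,t)=T_M\Bigl(\prod_{l=1}^d(z_l+a_lu+b_lv)\Bigr)+ct^d$$
is stable in $(z_1,\ldots,z_d,t)$.
\end{lemma}

\begin{proof}
The polynomial $Q$ is homogeneous and contains the monomial $z_1\cdots z_d$. Its coefficients are non-negative: for $M=d-1$, the coefficient of $t^d$ is $\prod a_l+\prod b_l+c\ge0$. By (S3) with $e=(1,\ldots,1,0)$, it suffices to show that $Q(z,1)$ is stable.

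Put $U=u-1$ and $V=v-1$. The Chu-Vandermonde identity gives
$$\Lambda_M(U^iV^j)=\delta_{ij}\,(-1)^i\,i!/\ff Mi\qquad(i+j\le d).$$
Up to a real translation of $z$, the polynomial $Q(z,1)$ is $\Pi+c$, where
$$\Pi(z)=\Lambda_M\prod_{l=1}^d(z_l+a_lU+b_lV).$$

\emph{Step 1: $c=0$.} Suppose first that $a_lb_l=0$ for all $l$. Factors with $a_l=b_l=0$ split off. After scaling the variables and using the symmetry in $U,V$, we are left with $m$ factors $z_l+U$ and $n\ge m$ factors $z_l+V$. If $m=0$ there is nothing to prove. Otherwise $\Pi$ is the polarization, in each variable, of
$$\sum_{i=0}^m(-1)^i\binom mi\frac{\ff ni}{\ff Mi}\,x^{m-i}y^{n-i}=y^{n-m}\prod_{i=1}^m(xy-c_i).$$
Here $c_i\in\,]0,1]$ by (S6), since $M-n\ge m-1$. So $\Pi$ is stable by (S1).

In general we use induction on $d$ and on the number of indices with $a_lb_l>0$. For such an index write
$$\Pi=Kz_l+a_lL+b_lL',$$
and fix the other variables in $\mathbb H$. By induction $K\ne0$. The cases $(a_l,b_l)=(1,0)$ and $(0,1)$ show that $L/K$ and $L'/K$ have non-negative imaginary parts. Hence $\Pi\ne0$ for $z_l\in\mathbb H$.

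\emph{Step 2: $M=d-1$ and all $a_lb_l>0$.} We may rescale the $z_l$, and $\Pi$ is invariant under $(a,b)\mapsto(\tau a,b/\tau)$. So we may assume that
$$a_l=e^{\epsilon_l},\qquad b_l=e^{-\epsilon_l},\qquad \sum_l\epsilon_l=0,\qquad |c|\le2.$$
We use induction on the number of nonzero $\epsilon_l$. If there are none, $\Pi$ is the polarization of
$$\sum_i(-1)^i\frac{\ff d{2i}}{i!\,\ff{(d-1)}i}\,x^{d-2i}=2\cos\bigl(d\arccos(x/2)\bigr).$$
Adding $c\in[-2,2]$ keeps all zeros real, so $\Pi+c$ is stable by (S1).

Otherwise let $\epsilon_1=\mu+\sigma>0>\epsilon_2=\mu-\sigma$, so that $|\mu|<\sigma$. Put
$$z_+=\frac{z_1+z_2}{2\cosh\sigma},\qquad z_-=\frac{z_1-z_2}{2\sinh\sigma},\qquad \ell_\pm=z_\pm+e^\mu U\pm e^{-\mu}V.$$
The product of the first two factors in $\Pi$ is
\begin{align*}
\ell_+^2\cosh^2\sigma-\ell_-^2\sinh^2\sigma={}&(\ell_+\cosh\mu+\ell_-\sinh\mu)(\ell_+\cosh\mu-\ell_-\sinh\mu)\\
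&+\gamma\,(\ell_++\ell_-)(\ell_+-\ell_-),
\end{align*}
with $\gamma=\sinh^2\sigma-\sinh^2\mu>0$. Accordingly $\Pi+c=(\Pi'+c)+\gamma\Pi''$. In $\Pi'$ the exponents $\epsilon_1,\epsilon_2$ are replaced by $2\mu,0$, so the induction hypothesis applies to $\Pi'+c$. Step 1 applies to $\Pi''$.

Fix $z_-\in\mathbb R$ and $z_3,\ldots,z_d\in\mathbb H$. As polynomials in $z_+$, both $(\Pi'+c)/\cosh^2\mu$ and $\Pi''$ have no zeros in $\mathbb H$, and they have the same quadratic and linear terms. Their leading coefficient $K$ is nonzero by Step 1. So both have the form $K((z_++w)^2-h)$, with the same $w$ and with
$$|\operatorname{Im}\sqrt h|\le\operatorname{Im}w.$$
This condition on $h$ defines a convex set. Thus $\Pi+c\ne0$ for $z_+\in\mathbb H$.

We have shown that $\Pi+c$ does not vanish at points of $\mathbb H^d$ with $\operatorname{Im}z_1=\operatorname{Im}z_2$. Applying (S3) to its homogenization, again with $e=(1,\ldots,1,0)$, shows that it is stable.
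\end{proof}

\begin{lemma}\label{total}
Let $G=\sum G_{ij}u^iv^j$ be real and stable, of total degree at most $d$, with $G_{00}\ne0$. If $M\ge d-1$, then $T_MG$ has only real zeros. If $M=d-1\geq 1$, the same holds for $T_MG+ct^d$ whenever $c\in\mathbb R$ and $c^2\le4G_{d0}G_{0d}$.
\end{lemma}

\begin{proof}
We may assume that the degree is exactly $d$ and that $d\ge2$. In (S5) the matrix $A+B$ is then positive definite, so $A$ and $B$ can be diagonalized by a common congruence. After multiplying $G$ and $c$ by the same real constant, we have
$$G=\det\bigl(Z+\operatorname{diag}(a_lu+b_lv)\bigr),\qquad a_l,b_l\ge0,\qquad G_{d0}G_{0d}=\prod_l a_lb_l .$$
The polynomial $\varphi(z)=\det(I-Z\operatorname{diag}z)$ is stable, because $\operatorname{diag}(1/z_l)-Z$ has negative definite imaginary part on $\mathbb H^d$. Expansion in principal minors of $Z$ gives
$$T_MG+ct^d=\varphi(-\partial_z)Q(z,t)\big|_{z=0},$$
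with $Q$ as in Lemma \ref{vertex}. This real polynomial is nonzero at $t=0$, so it is stable by (S4).
\end{proof}

\begin{lemma}\label{triple}
If $s>0$, $\xi_l,\eta_l>0$ and $\theta_l\in[0,1]$, then the polynomial $G_s$ in \eqref{G} is stable.
\end{lemma}

\begin{proof}
Since $G_s$ is real, we may take $u,v\in-\mathbb H$. Then $Y=s/u$ and $Y'=s/v$ lie in $\mathbb H$. By symmetry we may assume that $A:=\arg Y\ge\arg Y'$. Put
$$\alpha_i=Y/\xi_i-1,\qquad\beta_j=Y'/\eta_j-1,\qquad w_l=1+(1-\theta_l)s+\theta_l(Y+Y').$$
Then $\arg\alpha_i\in\,]A,\pi[$ and $\beta_j\in\mathbb H$. Moreover $w_l\ne0$ and $\arg w_l\in[0,A[$.

The factor in \eqref{G} with data $\xi_i,\eta_j,\theta_l$ equals
$$\frac{uv\,\xi_i\eta_j}{s}\,(\alpha_i\beta_j-w_l).$$
Hence $G_s(u,v)$ is a nonzero multiple of
\begin{equation}\label{threefold}
\sum_{m=0}^N(-1)^m\binom Nm\bar e_m(\alpha)\,\bar e_m(1/w)\,\bar e_m(\beta).
\end{equation}
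Define $\gamma_1,\ldots,\gamma_N$ by $\bar e_m(\gamma)=\bar e_m(\alpha)\bar e_m(1/w)$. For every $\psi\in[0,A]$, the $\alpha_i$ lie in $e^{i\psi}\mathbb H$. By (S2), the $\gamma_i$ are nonzero and have no argument in $[\psi+\pi,\psi-A+2\pi]$. These intervals cover $[\pi,2\pi]$, so $\gamma_i\in\mathbb H$.

By (S2) again, \eqref{threefold} equals $\prod_i(1-\gamma_i')$, where each $\gamma_i'$ is a product of two points of $\mathbb H$. Such a product is never $1$.
\end{proof}

\section{The non-compact case of type $BC_N$}

We keep the notation of Section 3 and consider the condition
\begin{equation}\label{W}
q-p\in\mathbb N_0,\qquad\text{or}\qquad q-p\ge N-1\ \text{ and }\ q\ge2N-1 .
\end{equation}
As $q-p=k_1/k_3$, it holds whenever this ratio is an integer or at least $N$. In particular, it always holds for $C_N$.

\begin{theorem}\label{thmBC}
Assume \eqref{W}. If $f$ and $g$ are monic of degree $N$ with all zeros in $[0,\infty[$, then so is $f*g$. Equivalently, the corresponding root systems of types $B_N$, $C_N$ and $BC_N$ have the composition property.
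\end{theorem}

\begin{proof}
By continuity we may assume that all $\xi_l,\eta_l$ are positive. By (S6), the numbers $\theta_l$ in \eqref{theta} lie in $]0,1]$. The total degree of $G_s$ is at most
$$d:=N+\#\{l:\theta_l\ne1\}.$$
If $q-p$ is an integer, then $d\le N+q-p\le q+1$. In the other case of \eqref{W}, $d\le2N\le q+1$. Lemmas \ref{triple} and \ref{total} therefore show that, for every $s>0$, the polynomial
$$\Phi_s(x)=s^{-N}x^d\,(T_qG_s)(1/x)$$
has only real zeros. It is monic of degree $d$, and its coefficients are real analytic in $s$. By Rellich's theorem \cite[Theorem 5.1]{AKLM}, its zeros can be labelled as real analytic functions $x_1(s),\ldots,x_d(s)$ on $]0,\infty[$. Lemma \ref{rep} now reads
\begin{equation}\label{branches}
(f*g)(s)=s^N\prod_{i=1}^d\bigl(1-x_i(s)\bigr).
\end{equation}

As $s\to\infty$ we have $s^{-N}G_s\to1$, so all $x_i(s)$ tend to $0$. As $s\to0$,
$$s^{-N}G_s(su,sv)\to\widetilde G:=\mathbb E\prod_{l=1}^N\bigl(1-u\xi_l-v\eta_{\pi(l)}-\theta_{\sigma(l)}\xi_l\eta_{\pi(l)}(u+v)\bigr).$$
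Thus the numbers $sx_i(s)$ tend to the zeros of $x^d(T_q\widetilde G)(1/x)$, which are consequently real. Since $q>N-1$, the polynomial $T_q\widetilde G$ has degree exactly $N$ and strictly alternating coefficients. Hence $N$ of these limiting zeros are positive.

So $N$ of the functions $x_i$ exceed $1$ for small $s$, and each of them takes the value $1$ somewhere in $]0,\infty[$. By \eqref{branches}, $f*g$ has $N$ positive zeros, counted with multiplicity.
\end{proof}

In the variable $y=1+2s$, this gives a criterion of P\'olya-Schur type for Jacobi expansions.

\begin{corollary}\label{cormult}
Let $\alpha>-1$ and $\alpha\ge\beta\ge-1$. Assume that $\alpha-\beta\in\mathbb N_0$ or $\min(\alpha,\alpha-\beta)\ge N-1$. Define a linear operator $\Gamma$ by $\Gamma P_m^{(\alpha,\beta)}=\gamma_mP_m^{(\alpha,\beta)}$, where $\gamma_m\in\mathbb R$ and $\gamma_N\ne0$. Then $\Gamma$ preserves the class of polynomials of degree $N$ with all zeros in $[1,\infty[$ if and only if $\Gamma(y-1)^N$ belongs to this class.
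\end{corollary}

\begin{proof}
Take $q=N+\alpha$ and $p=N+\beta$. Lemma \ref{jacobi} gives $\Gamma f=f*\Gamma s^N$ in the variable $s$.
\end{proof}

For Legendre and Gegenbauer expansions, the criterion thus applies in every degree.

We next return to finite multiplicities $k=(k_1,k_2,k_3)$, with the parameters
\begin{equation}\label{finite}
p=N-1+\frac{1+2k_2}{2k_3},\qquad q=p+\frac{k_1}{k_3}
\end{equation}
of \cite{RV}. Since $\Delta e_i=ie_i+\frac12(N-i+1)e_{i-1}$, formula \eqref{He} shows that the $E_n$ with these parameters are the hypergeometric functions $F(\omega_n+\rho(k),k;\,.\,)$. Put
$$f_x(s)=\prod_{j=1}^N\bigl(s-\sinh^2(x_j/2)\bigr).$$

\begin{corollary}\label{corsym}
Let $G/K$ be a classical irreducible symmetric space of non-compact type, with root system $B_N$, $C_N$ or $BC_N$. Use coordinates in which its spherical functions are the $F(\lambda,k;\,.\,)$. Let $g_1,g_2\in G$ have radial parts $x,y$. Let $Z$ be the radial part of $g_1Ug_2$, where $U$ is Haar distributed in $K$. Then $\mathbb Ef_Z=f_x*f_y$ with the parameters \eqref{finite}, and this polynomial has only real, non-negative zeros.
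\end{corollary}

\begin{proof}
The product formula for spherical functions gives $\mathbb EE_n(Z)=E_n(x)E_n(y)$. For all these spaces, $k_1/k_3$ is an integer.
\end{proof}

\begin{remark}
(1) Scale the zeros of $f$ and $g$ by $\epsilon\to0$. Then only the terms with $r=0$ survive in \eqref{coeff}, and they define the rectangular convolution with parameter $q-N$. So the case $p=q$ of Theorem \ref{thmBC} contains the main theorem of \cite{P} as a limit.

(2) Along the frozen Heckman-Opdam flow, $E_n$ is multiplied by $e^{r_nt}$. In the variable $s$ and normalized to be monic, the polynomials $D_{t,x}$ considered at the end of \cite{RV} are therefore
$$\sum_{m=0}^Ne^{r_{N-m}t}E_{N-m}(x)\,c_mP_m;$$
compare the heat equations in \cite{V}. In particular, $D_{t,x}=f_x*D_{t,0}$.
\end{remark}

\section{The non-compact case of type $D_N$}

Let $R=D_N$ with $N\ge3$ and $k=1$. The operator $H$ is that of Section 3 with $k_1=k_2=0$, that is, with $p=q=N-1$. Formula \eqref{En} still gives the eigenfunctions $E_n$ for $n\le N-1$. Put
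$$C_x=\prod_j\cosh(x_j/2),\qquad S_x=\prod_j\sinh(x_j/2).$$
The two half-spin weights are minuscule, so their eigenfunctions are $E_\pm(x)=C_x\pm S_x$. By Lemma \ref{frozen}, $E_{N-1}=E_+E_-$.

\begin{theorem}\label{thmD}
The root system $D_N$ has the composition property.
\end{theorem}

\begin{proof}
Let $x,y\in\ch$. Form $G_s$ from $f_x$ and $f_y$ with all $\theta_l=1$, and put
$$h(s)=\Lambda_{N-1}G_s+c,\qquad c=2(-1)^NC_xS_xC_yS_y .$$
Now $G_s$ is homogeneous of degree $N$ in $(s,u,v)$. Hence $h(s)$ is $s^N$ times the value of $T_{N-1}G_1+ct^N$ at $t=1/s$. The coefficients of $u^N$ and $v^N$ in $G_1$ are $(-1)^NS_x^2C_y^2$ and $(-1)^NC_x^2S_y^2$, and $c^2$ is four times their product. By Lemmas \ref{triple} and \ref{total}, $h$ has only real zeros if all coordinates of $x$ and $y$ are nonzero. The general case follows by continuity.

The map $T_{N-1}$ annihilates $u^iv^{N-i}$ for $0<i<N$. Therefore
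$$e_N(h)=(S_xC_y+C_xS_y)^2 .$$
The other coefficients $e_m(h)$ are non-negative by \eqref{G}. So the zeros of $h$ are non-negative, and $h=f_z$ for some $z\in\ch$. We choose the sign of $z_N$ so that
$$S_z=S_xC_y+C_xS_y.$$

For $m\le N-1$, the coefficient $e_m(h)$ is the limit of $e_m(f_x*f_y)$ as $p=q\downarrow N-1$, by Lemma \ref{rep}. Thus $E_n(z)=E_n(x)E_n(y)$ for $n\le N-1$. The case $n=N-1$ gives
$$C_z^2=S_z^2+(C_x^2-S_x^2)(C_y^2-S_y^2)=(C_xC_y+S_xS_y)^2 .$$
Both $C_z$ and $C_xC_y+S_xS_y$ are positive, so they are equal. Hence $E_\pm(z)=E_\pm(x)E_\pm(y)$, and \eqref{comp} holds for all fundamental weights.
\end{proof}

\section{The compact case of type $BC_N$}

Replacing $x$ by $ix$ turns the chamber into an alcove, and the range of the $\xi_j$ into $[-1,0]$. We say that the \emph{compact composition property} holds if $*$ preserves the class of monic polynomials of degree $N$ with all zeros in $[-1,0]$. The case $p=N$ means $k_2=k_3$ in the normalization of Section 3. By \eqref{finite}, it includes the parameters of the real, complex and quaternionic Grassmannians.

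\begin{theorem}\label{thmcpt}
If the compact composition property holds, then $q-p\in\mathcal W_N$. For $p=N$ the converse is also true.
\end{theorem}

\begin{proof}
For $f=g=(s+1)^N$ we have
$$G_s=\prod_{l=1}^N\bigl(s+(1-\theta_l)(u+v-uv)\bigr),\qquad \bar e_m(1-\theta)=\frac{\ff{(q-p)}m}{\ff{(q+1)}m}.$$
So Lemma \ref{rep} and \eqref{saal} give
$$(f*g)(s)=\sum_{m=0}^N\binom Nm\frac{\ff{(q-p)}m}{\ff qm}\,s^{N-m}.$$
If all zeros are non-positive, then all coefficients are non-negative. This means $q-p\in\mathcal W_N$.

For the converse we use the basis $B_a=s^{N-a}(1+s)^a$, $0\le a\le N$. By \eqref{En} and \eqref{ED}, $B_1*f=f-(r_N-D)f/(Nq)$. Computing $DB_b$ gives
\begin{equation}\label{rec}
B_1*B_b=\frac{(N-b)(q-b)}{Nq}B_{b+1}+\frac{b(b+p-N)}{Nq}B_{b-1}+\beta_bB_b,
\end{equation}
where $\beta_b$ is determined by the condition that the three coefficients sum to $1$.

Now let $p=N$, and let $q$ be an integer for the moment. Consider the $N$-subsets of a set with $N+q$ elements, with distance $|X\setminus Y|$. Let $A_a$ be the Markov operator of a uniform jump to distance $a$. Then $A_aA_b=\mathbb EA_{a+b-I-J}$. Here $I$ and $J$ are independent, and they are the sizes of the intersection of a uniform $a$-subset with a uniform $b$-subset in sets with $N$ and $q$ elements respectively. For $a=1$ this is the recurrence \eqref{rec}. As $A_1$ generates the algebra spanned by the $A_a$, we obtain $B_a*B_b=\mathbb EB_{a+b-I-J}$. The identity is rational in $q$. It thus holds for all real $q\geq N$ if we interpret
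$$\mathbb E\,w^{-J}=\sum_m\frac{\ff am\,\ff bm}{m!\,\ff qm}\,(w^{-1}-1)^m .$$

Let $q-N\in\mathcal W_N$. By continuity we may assume that $f$ and $g$ have their zeros in $]-1,0[$. Put $\tau_l=-\xi_l/(1+\xi_l)>0$, so that $f$ is a multiple of $\sum_ae_a(\tau)B_a$. Define $\tau'_l$ from $g$ in the same way. Fix $s\notin[-1,0]$, and write $(1+s)/s=\omega^2$ with $\operatorname{Re}\omega>0$. Then $(f*g)(s)$ is a nonzero multiple of
\begin{equation}\label{pairing}
\sum_{a,b}e_a(\tau)e_b(\tau')\;\mathbb E\omega^{a+b-2I}\;\mathbb E\omega^{a+b-2J}.
\end{equation}
We show that this is nonzero by an apolarity argument in the spirit of \cite{MSS, GrM}.

Let $\Omega$ be the closed right half-plane including $\infty$. Nonvanishing at $\infty$ is understood with respect to formal degrees. The polynomial $\ell(u,v)=1+\omega(u+v)+uv$ has no zero in $\Omega^2$, because
$$\operatorname{Re}\bigl((1+\omega u)(\bar\omega+\bar u)\bigr)=(1+|u|^2)\operatorname{Re}\omega+(1+|\omega|^2)\operatorname{Re}u>0 .$$
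By (S1), applied to $\ell^N$ in each variable, the polynomial
$$\Psi_1(u,v)=\mathbb E\prod_{l=1}^N\ell(\tau_lu,\tau'_{\pi(l)}v)=\sum_{a,b}e_a(\tau)e_b(\tau')\,\mathbb E\omega^{a+b-2I}\,u^av^b$$
has no zero in $\Omega^2$ either. Next put
\begin{align*}
\Psi_2(u,v)&=\sum_{a,b}\binom Na\binom Nb\mathbb E\omega^{a+b-2J}\,u^av^b\\
&=\prod_{l=1}^N\bigl((1+\omega u)(1+\omega v)+t_l(1-\omega^2)uv\bigr),
\end{align*}
where $\bar e_m(t)=\ff Nm/\ff qm$. By (S6), $t_l\in\,]0,1]$. The map $\chi(u)=u/(1+\omega u)$ sends $\Omega$ onto a closed disc containing $0$. The nonvanishing of $\ell$ means that $1+(1-\omega^2)\chi(u)\chi(v)\ne0$ on $\Omega^2$. Since $t_l\chi(u)$ lies in the same disc, $\Psi_2$ has no zero in $\Omega^2$.

Polarize $\Psi_1$ and $\Psi_2$ in two separate sets of $2N$ variables. The product of the polarizations has no zero in $\Omega^{4N}$. Now suppose that $h_0+h_1u+h_2u'+h_3uu'$ has no zero in $\Omega^2$. Setting $u=u'$ shows that $h_0/h_3$ is a product of two points of the open left half-plane, so $h_0+h_3\ne0$. We apply this contraction to each of the $2N$ pairs of corresponding variables. The result is \eqref{pairing}, which is therefore nonzero.
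\end{proof}

\begin{remark}
For $p\ne N$, the Wallach condition need not suffice in the compact case. If $p=q$, then \eqref{rec} gives, with $w=(1+s)/s$,
$$Nq\,s^{-N}(B_1*B_1)=(N-1)(q-1)w^2+2(N-1)w+(q-N+1).$$
For $q>N$ this has non-real zeros. By \eqref{finite}, these parameters include those of the compact groups $Sp(N)$, for which $p=q=N+1/2$. The non-compact theorem does hold for them, so Theorem \ref{thmBC} cannot be obtained by transfer from the compact case.
\end{remark}

\end{document}
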